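# A Telescoping Proof of Devroye's Bound for Discrete Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye (1987) showed that a log-concave distribution on an interval of integers, with a mode at $m$, satisfies $p_{m+k}\le p_m\min(1,e^{1-p_m|k|})$. We derive this from the definition with one telescoping sum and one telescoping product. The same lines give $|k|+1$ in place of $|k|$, which lowers the expected number of iterations of Devroye's generator from $4+p_m$ to $4-p_m$.

*AMS Subject Classifications:* 60E15, 65C10.

## 1. Introduction

We call a probability vector $(p_k)$ on the integers log-concave if its support is an interval and

$$p_k^2\ge p_{k-1}p_{k+1}\qquad\text{for every }k.$$

On the support, this says that the ratio $p_k/p_{k-1}$ is nonincreasing in $k$. Here are some familiar examples.

| Distribution | $p_k/p_{k-1}$ | Parameter(s) |
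|---|---|---|
| Binomial $(n,p)$ | $\dfrac{(n-k+1)p}{k(1-p)}\quad(1\le k\le n)$ | $n\ge1,\ 0<p<1$ |
| Poisson $(\lambda)$ | $\lambda/k\quad(k\ge1)$ | $\lambda>0$ |
| Geometric $(p)$ | $1-p\quad(k\ge1)$ | $0<p<1$ |
| Rectangular $(a,b)$ | $1\quad(a<k\le b)$ | integers $a<b$ |

Devroye (1987) built a single generator for the whole class on the inequality

$$p_{m+k}\le p_m\min\left(1,\ e^{1-p_m|k|}\right),\tag{1}$$

where $m$ is a mode. The condition on the support is implicit in his use of the ratios. It is also necessary, since $p_0=p_3=1/2$ satisfies the quadratic inequalities and violates (1). For later universal generators, see Hörmann (1994) and Leydold (2001).

The proofs of (1) and of its continuous version (Devroye, 1984) that we know all compare the distribution with a truncated geometric or exponential one. Devroye (1987) reduces to a truncated geometric law, distinguishes two cases, and estimates the root of a normalization equation by a tangent construction.

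The shortest earlier argument we know is that of Pal, Woodroofe and Meyer (2007, Lemma 3), which is for densities. They bound $\log f$ from below by a chord, integrate the resulting exponential, and remove a leftover term with the separate estimate $|x-m|f(x)\le1$. The chord comparison also appears in Devroye (2026, Section 5). To reach (1) from their lemma, one can interpolate $\log p_k$ linearly and show that the interpolating function has integral at most one (Bobkov, Marsiglietti and Melbourne, 2022, Proposition 5.2). Alternatively, one can repeat their steps with a geometric series of ratio $(p_{m+k}/p_m)^{1/|k|}$ and then estimate that ratio.

The proof in Section 2 needs no comparison distribution. There is thus no chord, no integral or series to evaluate, and no leftover term. We bound each ratio of neighboring probabilities directly and multiply the bounds. The only analytic fact used is $1-d\le e^{-d}$. Section 3 records what the sharper exponent does for the generator.

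## 2. An Inequality for Discrete Log-Concave Distributions

To the right of a mode, the relative drop $1-p_j/p_{j-1}$ starts out nonnegative. By log-concavity, it is nondecreasing in $j$ on the support. Nothing else about the shape of the distribution will be needed.

**Theorem 1:**

*Let $(p_k)$ be a log-concave distribution on an interval of integers, and let $m$ be any of its modes. Then, for every integer $k$,*

$$p_{m+k}\le p_m\min\left(1,\ e^{1-p_m(|k|+1)}\right).$$

*In particular, (1) holds.*

**Proof of Theorem 1:**

Since $m$ is a mode, only the exponential bound needs proof. By shifting and reflecting, take $m=0$ and $k\ge0$. We may assume $p_k>0$, so that $p_0,\dots,p_k$ are all positive.

Fix $j$ with $1\le j\le k$, and put $d=1-p_j/p_{j-1}\ge0$. The earlier relative drops are at most $d$, so

$$p_0-p_j=\sum_{i=1}^{j}(p_{i-1}-p_i)\le d\sum_{i=1}^{j}p_{i-1}\le d.\tag{2}$$

Hence $p_j/p_{j-1}=1-d\le e^{-d}\le e^{p_j-p_0}$. Multiplying over $j=1,\dots,k$ gives

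$$\frac{p_k}{p_0}\le e^{p_1+\cdots+p_k-kp_0}\le e^{1-(k+1)p_0}.\qquad\blacksquare$$

The constant 1 in the exponent is simply the total probability. It cannot be lowered: the exponent vanishes, and equality holds, when $m$ and $m+k$ are the two endpoints of a rectangular distribution.

The device in (2), summing a monotone ratio against the probabilities, is an old one. In integral form, it is a standard way to show that a log-concave density has a log-concave distribution function (see e.g. Bagnoli and Bergstrom, 2005). The continuous analogue of (2) also follows from the concavity of $f\circ F^{-1}$, where $F$ is the distribution function (Bobkov, 1996). Neither result is used above. Our contribution is the observation that the bounds (2) multiply out to Theorem 1, which we have not seen elsewhere.

## 3. The Rejection Algorithm

The generator below is that of Devroye (1987), except that his constant $w=1+p_m/2$ is replaced by $w=1-p_m/2$. To justify the change, note that $|x-k|\le\frac12$ implies $|k|+1\ge|x|+\frac12$. For such $x$, Theorem 1 gives

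$$p_{m+k}\le g(x):=p_m\min\left(1,\ e^{w-p_m|x|}\right).$$

On each half-line, the flat part of $g$ has area $w$ and the tail has area 1.

```
w ← 1 − p_m/2
REPEAT
    Draw independently: U, V, W uniform on [0,1],
        E standard exponential, S a fair random sign.
    IF U ≤ w/(1+w)
        THEN Y ← V w / p_m
        ELSE Y ← (w + E) / p_m
    X ← S round(Y)
UNTIL W g(Y) ≤ p_{m+X}
RETURN m + X
```

The variate $SY$ has density $g/(2w+2)$. A given iteration therefore halts with $X=k$ with probability

$$\int_{k-1/2}^{k+1/2}\frac{g(x)}{2w+2}\cdot\frac{p_{m+k}}{g(x)}\,dx=\frac{p_{m+k}}{4-p_m}.$$

It follows that the output has distribution $(p_k)$. The number of iterations is geometric with mean $4-p_m$, compared with $4+p_m$ for the original constant.

Suppose in addition that the support lies in $[m,\infty)$. For $0\le k\le x<k+1$, Theorem 1 gives $p_{m+k}\le p_m\min(1,e^{1-p_mx})$. We may then take $w=1$, both in $g$ and in the algorithm, omit the sign, and set $X\leftarrow\lfloor Y\rfloor$. Now $Y$ has density $g/2$ on $[0,\infty)$, and an iteration halts with $X=k$ with probability $p_{m+k}/2$. The expected number of iterations is exactly 2, compared with $2+p_m$ in Devroye (1987).
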